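# Sign Restrictions and the Curse of Dimensionality: Estimating the Full Production Frontier Faster than Root-$n$

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which qualitative restrictions on a technology allow efficiency relative to the full frontier to be estimated at the root-$n$ rate. The restrictions require specified interactions (mixed differences) of a fixed power of the hyperbolic distance function to have constant sign. They permit kinks and increasing returns. Suppose there are $d$ inputs and outputs, the log data and their densities are bounded, and the density of inefficiency is bounded below near the frontier. If all interactions among at most $k$ variables are signed, the minimax mean absolute error has exact order $n^{-k/(k+d-1)}$. The cases $k=1$ and $k=2$ give the FDH and DEA rates, while $k=d$ is faster than root-$n$ in every dimension. An envelopment estimator with no bandwidth attains these rates. When $k=d$, its scores can replace the true scores in inference on mean efficiency. For any list of signed interactions closed under taking subsets, a linear program determines the minimax rate up to a logarithmic factor.

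*JEL* classification nos.: C14, D24. Keywords: efficiency, hyperbolic distance, shape restrictions, minimax rates.

## 1 Introduction

Efficiency analysis compares a firm with the best that its technology allows. That standard, the *full frontier*, must be estimated from a sample of $n$ firms, each using $p$ inputs to produce $q$ outputs. Non-parametric estimators do so by imposing qualitative axioms in place of a functional form. The free disposal hull (FDH) imposes monotonicity, and data envelopment analysis (DEA) adds convexity. With $d=p+q$, their rates are $n^{-1/d}$ and $n^{-2/(d+1)}$ (Park et al., 2000; Kneip et al., 1998). These rates are optimal under the respective axioms (Korostelev et al., 1995a, 1995b). Simar and Wilson (2026) give a recent survey.

One response to such slow rates has been to change the benchmark. The partial frontiers of Cazals et al. (2002) and Daouia and Simar (2007), and the unconditional hyperbolic quantiles of Wheelock and Wilson (2008), can be estimated at rate $n^{-1/2}$. As Wheelock and Wilson observe, the gain disappears when the partial frontier is made to approach the full one.

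A second response is to assume smoothness. A boundary with $\beta$ bounded derivatives can be estimated at rate $n^{-\beta/(\beta+d-1)}$ (Korostelev and Tsybakov, 1993; see also Härdle et al., 1995, and Jirak et al., 2014). For $\beta>1$, this excludes kinks such as those of a fixed-proportions technology.

This paper keeps both the full frontier and the axiomatic approach. Free disposability fixes the sign of the effect of each variable on the hyperbolic distance function. We also require the *interactions* among variables to have constant sign, after the distance function is raised to a fixed power. Under the sampling assumptions of Section 3.1, we prove three results about mean absolute error.

1. If interactions among at most $k$ variables are signed, the minimax rate is exactly $n^{-k/(k+d-1)}$. The tightest admissible envelope of the data attains it. For $k=d$ the rate is $o(n^{-1/2})$ in every dimension, and inference on mean efficiency needs no bias correction.
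2. Every list of signed interactions that is closed under taking subsets has an *effective dimension* $d_{\mathcal K}$, given by a linear program. The minimax rate is $n^{-1/d_{\mathcal K}}$ up to a logarithmic factor, and one estimator attains it without knowing the list.
3. If all interactions are nonnegative, the error is also $O((d^2\log n/n)^{1/3})$ with a constant that does not depend on $d$.

The closest earlier work is Fang et al. (2021). They show that regression functions with nonnegative mixed differences of all orders largely escape the curse of dimensionality, and the idea of exploiting such restrictions is theirs. The underlying class of distribution functions has entropy $\varepsilon^{-1}$ times logarithmic factors (Blei et al., 2007), which in a frontier model corresponds to the root-$n$ rate at best. The main new step here is the entropy bound $\varepsilon^{-(d-1)/k}$ for every order $k$, with no logarithmic factor. It rests on the homogeneity that every hyperbolic distance function has, whatever the returns to scale.

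The proof uses dyadic decompositions from the theory of mixed smoothness (Dũng et al., 2018) and averaged moduli in the spirit of Sendov and Popov (1988). The passage from bracketing entropy to risk follows a known pattern; see Han (2021).

Section 2 reviews existing estimators. Section 3 gives the model, the restrictions and the new estimators. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Problems with Existing Efficiency Estimators

Let $\mathcal P\subset\mathbb R_+^{p+q}$ be the production set. The hyperbolic distance function of Färe et al. (1985) is
$$\gamma(x,y)=\sup\{\gamma>0\mid(\gamma^{-1}x,\gamma y)\in\mathcal P\}.$$
We use the coordinates $s=(\log x,-\log y)\in\mathbb R^d$ and write $g(s)=\log\gamma$. Hyperbolic paths are then lines parallel to $\mathbf 1=(1,\dots,1)$, and
$$g(s+t\mathbf 1)=g(s)+t.\tag{2.1}$$

The distance from $s$ to the fixed-proportions technology generated by a single activity $z$ is
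$$\omega(s,z)=\min_j\exp(s_j-z_j).$$
Given firms $S_1,\dots,S_n$, the FDH estimator of $\gamma$ is $\max_i\omega(s,S_i)$. The estimator of Wheelock and Wilson (2008) is the sample $\alpha$-quantile of the same numbers, and it estimates the $\alpha$-quantile $\gamma_\alpha(s)$ of $\omega(s,S)$. Three difficulties arise.

1. The maximum estimates $\gamma$, but slowly. Its rate is $n^{-1/d}$ even at a Cobb–Douglas technology.
2. The quantile converges quickly, but $\gamma_\alpha$ depends on where the other firms operate. Two firms with equal $\gamma$ can have different $\gamma_\alpha$.
3. Except in very low dimensions, the bias of FDH and DEA scores invalidates the usual central limit theorem for their mean (Kneip et al., 2015).

Power means of $\omega$ offer an alternative to maxima and quantiles. They turn out to be exactly the technologies whose interactions are all nonnegative.

## 3 Envelopment under Sign Restrictions

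### 3.1 The Statistical Model

Let $d\ge2$. The *mix* of a point $s$ is $u(s)=(s_1-s_d,\dots,s_{d-1}-s_d)$, which is constant along hyperbolic paths. Write $U=u(S)$.

**Assumption 3.1.** *The set $\mathcal P$ is closed and free disposal, and it contains some but not all strictly positive vectors.*

Hence $g$ belongs to the class $\mathcal G$ of nondecreasing real functions on $\mathbb R^d$ that satisfy (2.1). Members of $\mathcal G$ are 1-Lipschitz for the maximum norm, and the difference of two members depends only on the mix.

**Assumption 3.2.** *The firms $S_1,\dots,S_n$ are independent, with common law $P$ supported on $W\cap\{g\ge0\}$, where $W=[0,L]^d$ and $L\ge4$. The observed points $\widetilde S_i\in W$ differ from $S_i$ for at most $m<n$ indices. These outliers may be random and may depend on the whole sample.*

**Assumption 3.3.** *For some $b\in(0,1]$, $\Pr(g(S)\le t\mid U)\ge bt$ for $0\le t\le1$.*

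**Assumption 3.4.** *For some $B\ge1$, the mix $U$ has a density bounded by $B$, and $\Pr(g(S)\le t\mid U)\le Bt$ for $t\ge0$.*

Bounded log data can be placed in $W$ by a choice of units. Assumption 3.3 is a uniform version of the usual requirement of positive density at the frontier. Inefficiency may depend on the mix, and no density is assumed to be continuous.

Call $g'\in\mathcal G$ *normalized* if $-L\le g'(0)\le0$. Then $|g'|\le L$ on $W$. By Assumptions 3.2 and 3.3, the true $g$ is normalized.

### 3.2 Sign Restrictions

For $A\subset\{1,\dots,d\}$ and $t\in\mathbb R_+^d$, define
$$\Delta_Af(s;t)=\sum_{A'\subset A}(-1)^{|A\setminus A'|}f\Big(s+\sum_{j\in A'}t_je_j\Big).$$
Fix $c>0$ and put $f=e^{cg}=\gamma^c$. The interaction of $A$ is *signed* if $\Delta_Af$ is everywhere nonnegative or everywhere nonpositive. For a pair of inputs, this means that they are either always complements or always substitutes in $\gamma^c$.

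A *list* $\mathcal K$ is a family of subsets of $\{1,\dots,d\}$ that contains the singletons and is closed under taking subsets. Let $\mathcal G(\mathcal K,c)$ consist of the members of $\mathcal G$ for which every $A\in\mathcal K$ has a signed interaction. The signs need not be known. Let $\mathcal G^+(\mathcal K,c)$ be the subclass in which all these signs are nonnegative.

Write $\mathcal K_k$ for the list of sets with at most $k$ elements. Thus $\mathcal G(\mathcal K_1,c)=\mathcal G$. In everything that follows, it is enough for $g$ to agree on $W$ with a member of the class concerned.

The smallest class has a spectral representation of a known type (Ressel, 2013). Let $\mathcal Z=\{z\in[-\infty,0]^d\mid\max_jz_j=0\}$.

**Lemma 3.1.** *A function $g$ belongs to $\mathcal G^+(\mathcal K_d,c)$ if and only if, for a finite nonzero measure $\nu$ on $\mathcal Z$,*
$$e^{cg(s)}=\int\omega(s,z)^c\,\nu(dz).\tag{3.1}$$

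The measure $\nu$ describes activities and need have no relation to $P$. Deriving technologies from distributions of fixed-proportions activities is familiar from Jones (2005). The following examples show the scope of the restrictions.

- *Standard forms.* Let $\mathcal P=\{G(y)\le F(x)^\varrho\}$, where $F$ and $G$ are linearly homogeneous CES or Cobb–Douglas aggregators and $\varrho>0$. Then $\gamma=(F^\varrho/G)^{1/(1+\varrho)}$. Every mixed derivative of $\gamma^c$ in distinct variables has constant sign, so $g\in\mathcal G(\mathcal K_d,c)$ for every $c$.
- *Smooth technologies.* Suppose $g$ has bounded continuous derivatives of orders $1$ to $d$, and its first derivatives are bounded away from zero. Then $\partial_Ae^{cg}=e^{cg}(c^{|A|}\prod_{j\in A}\partial_jg+O(c^{|A|-1}))$. Hence $g\in\mathcal G^+(\mathcal K_d,c)$ for all large $c$.
- *Kinked technologies.* For any $N$ activities, $(\sum_i\omega(s,z_i)^c)^{1/c}$ has the form (3.1). It lies within a factor $N^{1/c}$ of their FDH distance function. The union of these classes over $c$ is therefore dense in $\mathcal G$, uniformly on $W$.
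- *Technologies with exact quantile rankings.* Suppose that, for some distribution of firms with $E\,\omega(s,S)^c<\infty$, each $\gamma_\alpha$ is proportional to $\gamma$. Then $E\,\omega(s,S)^c=\int_0^1\gamma_\alpha(s)^c\,d\alpha$ is proportional to $\gamma^c$, and (3.1) holds.

### 3.3 The Estimators

Let $\mathcal H$ be one of the classes above, and let $0\le r<n$ be an integer. The *envelopment estimator* $\widehat g$ is a measurably chosen solution of
$$\min_{g'\in\mathcal H}\ \sum_{i=1}^ne^{cg'(\widetilde S_i)}\quad\text{subject to}\quad g'(\widetilde S_i)\ge0\ \text{ for at least }n-r\text{ indices}.\tag{3.2}$$
Feasibility forces $g'(0)\ge-L$. If $g'(0)>0$, subtracting $g'(0)$ improves the objective. The search can therefore be confined to normalized functions, and a solution exists by compactness.

This estimator envelops a fraction $\alpha=1-r/n$ of the sample as tightly as the restrictions permit. It combines the programming approach of Aigner and Chu (1968) with the generalized quantiles of Einmahl and Mason (1992).

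For $\mathcal H=\mathcal G$ and $r=0$, the FDH estimator solves (3.2). For $\mathcal H=\mathcal G^+(\mathcal K_d,c)$ and $r=0$, the problem is a linear program in $\nu$ with $n$ constraints:
$$\min_{\nu\ge0}\ \sum_i\int\omega(\widetilde S_i,z)^c\,\nu(dz)\quad\text{subject to}\quad\int\omega(\widetilde S_i,z)^c\,\nu(dz)\ge1,\quad i=1,\dots,n.$$
By Carathéodory's theorem, it has a solution with at most $n$ activities.

A second estimator needs no knowledge of the list or of $m$. It uses a complexity penalty, as in Barron and Cover (1991). Fix a countable set $\mathcal C$ of powers, such as the positive integers. Number the pairs $(\mathcal K,c)$ with $c\in\mathcal C$ by $\iota=1,2,\dots$, and put $V=[-L,L]^{d-1}\times\{0\}$.

For each pair and each integer $M\ge1$, take a smallest $2^{-M}$-net $\mathcal N$, in $L_1(V)$, among the normalized members of $\mathcal G(\mathcal K,c)$. Give its elements the weight $\log|\mathcal N|+M+\iota$. Enumerate the elements of all these nets as $g_1,g_2,\dots$, with weights $\pi_1,\pi_2,\dots$. Then $\sum_je^{-\pi_j}\le1$. The *penalized estimator* $\widetilde g$ is the first $g_j$ that minimizes
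$$\frac1n\sum_{i=1}^n\Big[g_j(\widetilde S_i)+\Lambda I\big(g_j(\widetilde S_i)<0\big)\Big]+\frac{2\Lambda\pi_j}{n},\qquad\text{where }\Lambda\ge10L/b.\tag{3.3}$$

### 3.4 A Simple Illustration

Define the *effective dimension* of a list by
$$d_{\mathcal K}=1+\max\Big\{\sum_j\lambda_j-\max_j\lambda_j\ \Big|\ \lambda\ge0,\ \sum_{j\in A}\lambda_j\le1\ \text{ for all }A\in\mathcal K\Big\}.\tag{3.4}$$
For $\mathcal K_k$, the constraints give $\sum_j\lambda_j\le d/k$, and the objective is at most $(1-1/d)\sum_j\lambda_j$. Equality holds at $\lambda_j=1/k$, so
$$d_{\mathcal K_k}=1+(d-1)/k.$$

Suppose instead that only interactions among inputs and interactions among outputs are signed. With $t=\max_j\lambda_j$, the problem is to maximize $\min(1,pt)+\min(1,qt)-t$. This gives $d_{\mathcal K}=3-1/\min(p,q)$, which is less than 3 however many variables there are.

The check processing model of Wheelock and Wilson (2008) has $p=4$ and $q=2$. For those dimensions, the results below give the following rates.

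| Signed interactions | $d_{\mathcal K}$ | Minimax rate |
|---|---|---|
| Single variables (free disposability) | $6$ | $n^{-1/6}$ |
| Pairs | $7/2$ | $n^{-2/7}$ |
| Up to three variables | $8/3$ | $n^{-3/8}$ |
| Within inputs and within outputs | $5/2$ | $n^{-2/5}$, up to logarithms |
| Up to five variables | $2$ | $n^{-1/2}$ |
| All | $11/6$ | $n^{-6/11}$ |

## 4 Asymptotic Results

The loss of an estimator $g'$ is its mean absolute error in log efficiency,
$$\ell(g')=\int|g'-g|\,dP.$$
Let $R_n(\mathcal H)$ be the infimum, over all estimators, of the largest value of $E\ell$. The largest value is taken over $g\in\mathcal H$ and over all distributions and outliers that satisfy Assumptions 3.2–3.4. Unless stated otherwise, $C$ depends only on $d$, $L$, $b$, $B$ and $c$, and $n\ge2$.

**Theorem 4.1.** *Let $1\le k\le d$ and $c>0$, and let $\mathcal H$ be $\mathcal G(\mathcal K_k,c)$ or $\mathcal G^+(\mathcal K_k,c)$. Under Assumptions 3.1–3.4, if $g\in\mathcal H$ and $r\ge m$, then*
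$$E\ell(\widehat g)+E\,\frac1n\sum_{i=1}^n\big|\widehat g(\widetilde S_i)-g(S_i)\big|\le C\Big(n^{-k/(k+d-1)}+\frac rn\Big).\tag{4.1}$$
*When $k=d$, Assumption 3.4 is not needed for (4.1). Conversely,*
$$R_n(\mathcal H)\ge C^{-1}\Big(n^{-k/(k+d-1)}+\frac mn\Big).\tag{4.2}$$

Thus sign restrictions of order $k$ are worth as much as $k$ bounded derivatives, although the class contains non-differentiable technologies. Since $d/(2d-1)>1/2$, the case $k=d$ has consequences for inference. Write $\gamma_i=e^{g(S_i)}$ and $\widehat\gamma_i=e^{\widehat g(\widetilde S_i)}$.

**Corollary 4.1.** *Fix $P$ and $g$ satisfying Assumptions 3.1–3.3, with $g\in\mathcal H$ and $k=d$. Suppose $m\le r=o(\sqrt n)$.*

*(i) $n^{-1/2}\sum_i|\widehat\gamma_i-\gamma_i|\to0$ in probability.*

*(ii) If $\operatorname{Var}(\gamma_1)>0$, and $\widehat\sigma^2$ is the sample variance of the $\widehat\gamma_i$, then*
$$\frac{\sqrt n}{\widehat\sigma}\Big(\frac1n\sum_i\widehat\gamma_i-E\gamma_1\Big)\xrightarrow{d}N(0,1).$$

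*(iii) Let $m=r=0$, and let $\widehat g_n$ use the first $2^{\lfloor\log_2n\rfloor}$ observations. For every $\beta<d/(2d-1)$ and $P$-almost every $s$, $n^\beta(\widehat g_n(s)-g(s))\to0$ almost surely.*

Part (i) also covers second-stage least squares with bounded covariates and a nonsingular limiting second-moment matrix. Using $\widehat\gamma_i$ in place of $\gamma_i$ changes the coefficients by $o_p(n^{-1/2})$.

The next result treats every list.

**Theorem 4.2.** *Under Assumptions 3.1–3.4, for every list $\mathcal K$, every $c\in\mathcal C$ and every $g\in\mathcal G(\mathcal K,c)$,*
$$E\ell(\widetilde g)\le C\Lambda\Big((\log n)^d\,n^{-1/d_{\mathcal K}}+\frac mn\Big),\tag{4.3}$$
*where $C$ may also depend on the index $\iota$ of $(\mathcal K,c)$. The logarithmic factor can be omitted when $\mathcal K=\mathcal K_k$. Conversely, for every list and every $c>0$,*
$$R_n(\mathcal G^+(\mathcal K,c))\ge C^{-1}\Big(n^{-1/d_{\mathcal K}}+\frac mn\Big).\tag{4.4}$$

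In the absence of outliers, and with $\Lambda$ fixed, the penalized estimator therefore attains the FDH rate at every free disposal technology. It attains the faster rates whenever the corresponding restrictions hold.

If $\mathcal K\ne\mathcal K_d$, then $\lambda_j=1/(d-1)$ is feasible in (3.4), so $d_{\mathcal K}\ge2$. Among all lists, therefore, the minimax error is $o(n^{-1/2})$ if and only if every interaction is signed and $m=o(\sqrt n)$.

The constants above depend on $d$. The last result shows that, with nonnegative interactions, a sample size polynomial in $d$ is enough.

**Theorem 4.3.** *Let $\mathcal H=\mathcal G^+(\mathcal K_d,c)$. Under Assumptions 3.1–3.3, if $g\in\mathcal H$ and $r\ge m$, the left side of (4.1) is at most*
$$C\Big[\Big(\frac{d^2\log n}{n}\Big)^{1/3}+\frac rn\Big],$$
*where $C$ depends only on $L$, $b$ and $c$.*

## 5 Summary and Conclusions

Under the assumptions of Section 3.1, root-$n$ accuracy does not require giving up the full frontier. The FDH and DEA rates are the first two members of a sequence of exact minimax rates, and the last member is faster than root-$n$ in every dimension. Formula (3.4) tells a researcher what any intermediate list of signed interactions is worth.

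The results have limits. The sign restrictions are substantive assumptions, and the constants depend on the power $c$ and on the range of the data. The bounds concern average error and almost every firm, not the largest error over all firms. For general lists a logarithmic gap remains. Finally, we give no algorithm that is efficient in high dimensions, and we have not studied performance in small samples.

## A Appendix

In Lemmas A.1 and A.2, constants implied by $\lesssim$ depend only on $d$, $L$, $c$ and, where it appears, $\theta$. Let $\mathcal F$ be the set of functions $f=e^{cg}$ with $g$ a normalized member of $\mathcal G(\mathcal K,c)$. These functions are uniformly bounded and uniformly Lipschitz on bounded sets, and
$$f(s+t\mathbf 1)=e^{ct}f(s).\tag{A.1}$$

**Definition A.1.** Fix a smooth probability density $\phi$ supported on $[0,1/2]$. Put $\phi_i(t)=2^i\phi(2^it)$, $\psi_0=\phi_0$, and $\psi_i=\phi_i-\phi_{i-1}$ for $i\ge1$. For $l\in\{0,1,2,\dots\}^d$, define
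$$f_l(s)=\int f(s+t)\prod_j\psi_{l_j}(t_j)\,dt,$$
$$|l|=\sum_jl_j,\qquad D(l)=|l|-\max_jl_j,\qquad\sigma(l)=\max_{A\in\mathcal K}\sum_{j\in A}l_j.$$

Each $f_l$ satisfies (A.1). For $i\ge1$, $\psi_i$ has integral zero and support in $[0,2^{-i}]$. The Lipschitz property therefore gives $|f_l|\lesssim2^{-\max_jl_j}$ on bounded sets. Partial sums over cubes of indices are mollifications of $f$. Hence $f=\sum_lf_l$, absolutely and uniformly on bounded sets.

**Lemma A.1.** *(i) For $f\in\mathcal F$, $\|f_l\|_{L_1(V)}\lesssim2^{-\sigma(l)}$.*

*(ii) Let $0<\theta\le1/2$, $\zeta>0$ and $x=2^{-\sigma(l)}/\zeta$. The set $\{f_l\mid f\in\mathcal F\}$ can be covered by $N$ balls of radius $\zeta$ in the supremum norm on $V$, where*
$$\log N\lesssim2^{D(l)}\min(x^\theta,x^{1-\theta}).$$

**Proof.** For $A\in\mathcal K$, the distributional derivative $\partial_Af$ has constant sign, so it is a locally finite measure. Let $\mu_A$ be its absolute value, with $\mu_\emptyset=f\,ds$. Testing against a smooth cutoff shows that $\mu_A$ is bounded on each fixed bounded set, uniformly over $\mathcal F$. By (A.1), $\mu_A(E+t\mathbf 1)=e^{ct}\mu_A(E)$.

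It follows that, for $E$ in a fixed bounded set and $0<h\le1$,
$$\mu_A(E\cap\{0\le s_j\le h\})\lesssim h.\tag{A.2}$$
Indeed, the translates of this set by $2hi\mathbf 1$, for integers $0\le i\le1/h$, are disjoint. They stay in a bounded set, and each has at least the mass of the original.

Choose $A$ attaining $\sigma(l)$, with $l_j\ge1$ for all $j\in A$. For $i\ge1$, write $\psi_i=-\Psi_i'$, with $\Psi_i$ supported on $[0,2^{-i}]$. The derivatives of order $\beta$ of $\Psi_i$ and $\psi_i$ are $O(2^{i\beta})$ and $O(2^{i(\beta+1)})$, respectively. Integrating by parts in the variables of $A$ gives, for every multi-index $\beta$,
$$|\partial^\beta f_l(s)|\le C_\beta\,2^{\beta\cdot l}\,2^{|l|-\sigma(l)}\,\mu_A(s+B_l),\qquad B_l=\prod_j[0,2^{-l_j}].\tag{A.3}$$

Let $j^*$ maximize $l_j$, and put $V^*=\{s\mid s_{j^*}=0,\ \max_j|s_j|\le\lceil2L\rceil\}$. The map $s\mapsto s-s_{j^*}\mathbf 1$ sends $V$ into $V^*$ and has unit Jacobian in the remaining coordinates. By (A.1), it suffices to prove both claims on $V^*$.

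Partition $V^*$ into $N_l\asymp2^{D(l)}$ cells $Q$ with sides $2^{-l_j}$, $j\ne j^*$. Fix an integer $R\ge(d-1)/\theta$. By (A.3), after $Q$ is rescaled to a unit cube, $f_l$ has $C^R$ norm at most
$$m_Q=C\,2^{|l|-\sigma(l)}\mu_A(Q+B_l).$$
The sets $Q+B_l$ have bounded overlap and lie in the slab $0\le s_{j^*}\le2^{-l_{j^*}}$. Thus (A.2) gives
$$\sum_Qm_Q\lesssim2^{D(l)-\sigma(l)}.\tag{A.4}$$
Each cell has volume $2^{-D(l)}$, which proves (i).

For (ii), let $n_Q=\lfloor(m_Q/\zeta)^\theta\rfloor$. If $n_Q=0$, approximate $f_l$ by zero on $Q$. Otherwise $m_Q\le(2n_Q)^{1/\theta}\zeta$. A ball of radius $\rho\ge\zeta$ in $C^R([0,1]^{d-1})$ has $\zeta$-entropy $O((\rho/\zeta)^{(d-1)/R})$ in the supremum norm (Kolmogorov and Tikhomirov, 1961). Given $n_Q$, therefore, $\exp(Cn_Q)$ approximations suffice on $Q$.

By (A.4), Jensen's inequality and the bound $n_Q\le m_Q/\zeta$,
$$\sum_Qn_Q\le T:=CN_l\min(x^\theta,x).$$
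The number of nonnegative integer vectors of length $N_l$ with sum at most $T$ is at most $\exp\{T\log(e+eN_l/T)\}$. Adding the two contributions to $\log N$, and using $x\log(e+1/x)\lesssim x^{1-\theta}$ for $x\le1$, proves (ii). ∎

**Lemma A.2.** *Consider the normalized members of $\mathcal G(\mathcal K,c)$, restricted to $V$.*

*(i) For every integer $M\ge1$, they contain an $L_1(V)$-net with radius $\lesssim M^d2^{-M}$ and log cardinality $\lesssim M^d2^{(d_{\mathcal K}-1)M}$.*

*(ii) If $\mathcal K=\mathcal K_k$, then for every integer $J\ge0$ they are covered by $N$ brackets of $L_1(V)$-width $\lesssim2^{-kJ}$, where $\log N\lesssim2^{(d-1)J}$. If $k=d$, the bound on the width holds uniformly on $V$.*

**Proof.** On $V$, the functions in $\mathcal F$ take values in $[e^{-2cL},e^{cL}]$. We may truncate approximations to this interval and take logarithms, so it suffices to treat $\mathcal F$. A net can be moved inside the class by doubling its radius.

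(i) Put $a=d_{\mathcal K}-1\ge1/2$. Definition (3.4) gives $D(l)\le a\sigma(l)$. Since $\sigma(l)\ge\max_jl_j$, at most $(t+1)^d$ indices have $\sigma(l)\le t$. By Lemma A.1(i), the terms with $\sigma(l)>M$ have total $L_1(V)$ norm $\lesssim M^d2^{-M}$.

Approximate each remaining term to accuracy $2^{-M}$, using Lemma A.1(ii) with $\theta=1/2$. Each contributes entropy $\lesssim2^{a\sigma(l)+(M-\sigma(l))/2}\le2^{aM}$. Summing over at most $(M+1)^d$ terms proves (i).

(ii) Let $h=2^{-J}$, and let $\mathcal I$ be the set of indices $l$ with at most $k$ coordinates exceeding $J$. We approximate $\sum_{l\in\mathcal I}f_l$ uniformly and then bound the remainder by a step function.

*The main part.* Write $l=J\mathbf 1+v$, with ordered entries $v_{(1)}\ge\dots\ge v_{(d)}$. Put $\sigma_k(v)=\sum_{i\le k}v_{(i)}$ and $D(v)=\sum_{i\ge2}v_{(i)}$. Then
$$\sigma(l)=kJ+\sigma_k(v),\qquad D(l)=(d-1)J+D(v).$$
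Approximate $f_l$ to accuracy $\zeta_l=h^k2^{-\theta\|v\|_1}$. These errors sum to $O(h^k)$.

In Lemma A.1(ii) we now have $\log_2x=-\sigma_k(v)+\theta\|v\|_1$. The entropy required for $f_l$ is therefore
$$\lesssim2^{(d-1)J}\,2^{\Xi(v)+2\theta\|v\|_1},\qquad\Xi(v)=D(v)-\max\{\sigma_k(v),0\}.$$

Consider the closed cone of real vectors with at most $k$ positive entries. On this cone, $\Xi$ is strictly negative away from the origin:

- If $v\ne0$ and $v_{(1)}\le0$, then $\Xi(v)\le v_{(d)}<0$.
- If $v_{(1)}>0$, then $\Xi(v)\le\sum_{i>k}v_{(i)}-v_{(1)}<0$.

The function $\Xi$ is continuous and positively homogeneous. Hence $\Xi(v)\le-3\theta\|v\|_1$ on the cone, for some $\theta\in(0,1/2]$ depending only on $d$. With this $\theta$, the entropies sum to $O(2^{(d-1)J})$. When $k=d$, the set $\mathcal I$ contains every index and the proof is complete.

*The remainder.* Let $k<d$, and let $E_j$ denote averaging in coordinate $j$ against $\phi_J$. Then
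$$f-\sum_{l\in\mathcal I}f_l=\sum_{|T|>k}\ \prod_{j\in T}(\mathrm{Id}-E_j)\prod_{j\notin T}E_j\,f,$$
where $T$ ranges over subsets of $\{1,\dots,d\}$.

For $\xi\in\mathbb Z^d$ and $|A|=k$, let $w_A(\xi)$ be the supremum of $|\Delta_Af|$ over all differences whose vertices lie in $h\xi+[0,2h]^d$. In each term above, choose $A\subset T$ with $|A|=k$. Up to sign, the operator $\prod_{j\in A}(\mathrm{Id}-E_j)$ averages $A$-differences with steps at most $h/2$. Each other operator has total mass at most 2 and shifts its own coordinate by at most $h/2$. Hence, on $h\xi+[0,h]^d$,
$$\Big|f-\sum_{l\in\mathcal I}f_l\Big|\lesssim\sum_{|A|=k}w_A(\xi).\tag{A.5}$$

We claim that, for $\xi$ ranging over a lattice cube with $h\xi$ in a fixed bounded set,
$$\sum_\xi w_A(\xi)\lesssim h^{-(d-k)}.\tag{A.6}$$
Fix $i\in A$, put $A'=A\setminus\{i\}$, and split $\xi=(\xi',\xi'')$ into its coordinates inside and outside $A'$. Let $\Phi_{\xi'}(z)$ be the $A'$-difference of $f$ over the box $\prod_{j\in A'}[h\xi_j,h\xi_j+2h]$, with the other coordinates equal to $z\in\mathbb R^{d-k+1}$.

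Since $\Delta_Af$ has constant sign and is additive over subdivisions, enlarging a box in the directions of $A$ cannot reduce its absolute value. So $w_A(\xi)$ is at most the oscillation of $\Phi_{\xi'}$ on the cube $h\xi''+[0,2h]^{d-k+1}$.

For each $j\notin A'$, the interaction of $A'\cup\{j\}$ is signed. Thus $\Phi_{\xi'}$ is monotone in coordinate $j$, in a direction $\tau_j\in\{-1,1\}$ that does not depend on $\xi'$. Writing $z_{\xi''}$ for the center of the cube, we obtain
$$w_A(\xi)\le\Phi_{\xi'}(z_{\xi''}+h\tau)-\Phi_{\xi'}(z_{\xi''}-h\tau).$$

Now sum over $\xi'$. Splitting the indices by parity shows that $\sum_{\xi'}\Phi_{\xi'}$ is a sum of at most $2^{k-1}$ differences of $f$ over bounded boxes, so it is bounded. Next sum over $\xi''$. All terms cancel except $O(h^{-(d-k)})$ at the boundary of the index cube. This proves (A.6).

By (A.1), $w_A(\xi+t\mathbf 1)\ge w_A(\xi)$ for integers $t\ge0$. Apply (A.6) to the distinct points $\xi+t\mathbf 1$, where $0\le t<1/h$ and $\xi$ ranges over the $O(h^{-(d-1)})$ cells with $\xi_d=0$ that cover $V$. The sum of $w_A$ over these cells is then $\lesssim h^k\,h^{-(d-1)}$.

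On each cell, round the bound in (A.5) up to a multiple of $h^k$. The resulting step function has integral $\lesssim h^k$ over $V$. It is described by $O(h^{-(d-1)})$ nonnegative integers whose sum is $O(h^{-(d-1)})$, so there are at most $\exp(Ch^{-(d-1)})$ possibilities. Combining these step functions with the approximations to the main part gives the brackets. ∎

From now on, $P_n$ is the empirical measure of the uncontaminated sample $S_1,\dots,S_n$, and $h_+$ and $h_-$ are the positive and negative parts of a function $h$.

For a function $Y$ with values in $[0,K]$, Chernoff's bound shows that each of the inequalities
$$P_nY\le2PY+2Kx/n,\qquad PY\le2P_nY+2Kx/n\tag{A.7}$$
fails with probability at most $e^{-x}$. Also, if $h$ depends only on the mix and $|h|\le2L$, then Assumption 3.3 gives
$$\Pr\big(g(S)+h(U)<0\big)\ge b\,P\min(h_-,1)\ge\frac b{2L}Ph_-.\tag{A.8}$$

**Lemma A.3.** *Let Assumptions 3.1–3.3 hold, with $g\in\mathcal H$ and $r\ge m$. Suppose the functions $g'-g$, for normalized $g'\in\mathcal H$, are covered on $W$ by $N$ brackets that depend only on the mix and have $L_1(P)$-width at most $\delta$. Then the left side of (4.1) is at most*
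$$C\big(\delta+(1+\log N+r)/n\big),$$
*where $C$ depends only on $L$, $b$ and $c$.*

**Proof.** Truncate every bracket $[\underline h,\overline h]$ to $[-2L,2L]$. For each bracket, apply (A.7) with $x+\log N$ in place of $x$ to the four functions
$$I(g+\overline h<0),\qquad\overline h_+,\qquad\overline h_-,\qquad\overline h-\underline h.$$
All the resulting inequalities hold with probability at least $1-8e^{-x}$. Work on this event, and put $\epsilon=\delta+(\log N+x+r)/n$. Let $h=\widehat g-g$, and take a bracket containing it. Then $P_n(\overline h-\underline h)\le C\epsilon$.

If $g(S_i)+\overline h(U_i)<0$, then $\widehat g(S_i)<0$. This happens for at most $r+m\le2r$ indices. Hence (A.7) and (A.8) give $P\overline h_-\le C\epsilon$, and then (A.7) gives $P_n\overline h_-\le C\epsilon$. Since $h_-\le\overline h_-+\overline h-\underline h$,
$$Ph_-+P_nh_-\le C\epsilon.$$

Because $r\ge m$, the true $g$ is feasible in (3.2). Moreover, on $W$,
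$$e^{c\widehat g}-e^{cg}\ge ce^{-cL}h_+-ce^{cL}h_-.$$
Optimality of $\widehat g$ therefore implies $\sum_ih_+(\widetilde S_i)\le e^{2cL}\sum_ih_-(\widetilde S_i)$. Replacing $\widetilde S_i$ by $S_i$ changes each sum by at most $2Lm$, so $P_nh_+\le C\epsilon$.

Since $h_+\le\overline h_+\le h_++\overline h-\underline h$, another use of (A.7) gives $Ph_+\le C\epsilon$. Finally,
$$\frac1n\sum_i|\widehat g(\widetilde S_i)-g(S_i)|\le P_n|h|+2Lm/n.$$
Integrating the tail bound over $x$ completes the proof. ∎

**Lemma A.4.** *Inequality (4.4) holds for every list $\mathcal K$ and every $c>0$.*

**Proof.** Let $g_0(s)=d^{-1}\sum_js_j-4/3$. Given $g\in\mathcal G$ with $|g-g_0|\le1/3$, draw $U$ uniformly on $\Omega=[-1/2,1/2]^{d-1}$ and, independently, $T$ uniformly on $[0,1]$. Set
$$S=(U,0)+\big(T-g(U,0)\big)\mathbf 1.$$
Then $g(S)=T$ and $S\in[0,4]^d$, and Assumptions 3.2–3.4 hold.

The total variation distance between two such laws is $\int_\Omega|g-g'|\,du$. All of them have density 1 on
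$$\Omega^*=\{s\mid u(s)\in\Omega,\ 1/3\le g_0(s)\le2/3\}.$$
The loss of any estimator is therefore at least its $L_1(\Omega^*)$ error.

Let $\lambda$ solve (3.4). Relabel the variables so that $\lambda_d$ is the largest entry. This changes the mix by a linear map of unit Jacobian and does not affect the assumptions.

Put $\delta=n^{-1/d_{\mathcal K}}$, and divide side $j$ of $\Omega$ into $\lceil\delta^{-\lambda_j}\rceil$ equal parts. The number of cells is $N\ge\delta^{-(d_{\mathcal K}-1)}=n\delta$. In cell $i$, place a rescaled copy $\chi_i$ of a fixed smooth nonzero function with values in $[0,1]$ and compact support in the open unit cube. For $\eta\in\{0,1\}^N$ and a small $\kappa>0$, define
$$g_\eta(s)=g_0(s)+\kappa\delta\sum_i\eta_i\chi_i(u(s)).$$

On functions of the mix, $\partial/\partial s_j=\partial/\partial u_j$ for $j<d$, and $\partial/\partial s_d=-\sum_{j<d}\partial/\partial u_j$. Since $\lambda_d$ is largest, for every $A\in\mathcal K$,
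$$|\partial_A(g_\eta-g_0)|\le C\kappa\,\delta^{1-\sum_{j\in A}\lambda_j}\le C\kappa.$$
The list is closed under taking subsets, so the chain rule gives
$$\partial_Ae^{cg_\eta}=e^{cg_\eta}\big((c/d)^{|A|}+O(\kappa)\big).$$
Choose $\kappa\le1/3$, depending only on $c$ and $d$, so that these derivatives are all positive. Then $g_\eta\in\mathcal G^+(\mathcal K,c)$.

Changing one $\eta_i$ changes the law of the sample by at most $n\kappa\delta/N\le1/3$ in total variation. It changes $g_\eta$ by at least $\delta/(CN)$ in $L_1$ on the part of $\Omega^*$ above cell $i$, and nowhere else. Assouad's lemma (Tsybakov, 2009, Chapter 2) bounds the maximal risk below by half the sum of these $N$ separations, times one minus the total variation bound. This gives $R_n\ge\delta/C$.

For the outliers, suppose $m\ge1$ and compare $g_0$ with $g_0+m/(4n)$. Couple the two samples so that each pair of observations differs with probability $m/(4n)$. By Markov's inequality, at most $m$ pairs differ with probability at least $3/4$. On that event, contaminate the second sample so that it equals the first.

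The observed laws are now within $1/4$ in total variation, while the two functions are $m/(12n)$ apart in $L_1(\Omega^*)$. The two-point inequality gives $R_n\ge m/(Cn)$. Averaging the two lower bounds proves (4.4). ∎

**Proof of Lemma 3.1.** We have
$$\omega(s,z)^c=\int ce^{ct}I(z+t\mathbf 1\le s)\,dt.$$
Indicators of upper orthants have nonnegative mixed differences, so (3.1) defines a member of $\mathcal G^+(\mathcal K_d,c)$.

Conversely, extend $f=e^{cg}$ to $[-\infty,\infty)^d$ by limits from above. The extension is right-continuous, has nonnegative mixed differences of all orders, and vanishes at $(-\infty,\dots,-\infty)$. It is therefore the distribution function of a unique locally finite measure $\widetilde\nu$ with no mass at that point (Aistleitner and Dick, 2015, Theorem 3, in the variables $e^{s_j}$). Uniqueness and (A.1) give $\widetilde\nu(E+t\mathbf 1)=e^{ct}\widetilde\nu(E)$.

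Write each remaining point as $z+t\mathbf 1$ with $z\in\mathcal Z$, and let $\nu$ be the $z$-marginal of $\widetilde\nu$ on $\{t\le0\}$. The scaling relation shows that $\widetilde\nu=\nu(dz)\,ce^{ct}dt$. Integrating over $t\le\min_j(s_j-z_j)$ gives (3.1). ∎

**Proof of Theorem 4.1.** Subtract $g$ from the brackets of Lemma A.2(ii), and regard the results as functions of the mix. By Assumption 3.4, their $L_1(P)$-width is at most $C2^{-kJ}$. When $k=d$, this holds for every $P$. Applying Lemma A.3 with $2^J\asymp n^{1/(k+d-1)}$ gives (4.1). Inequality (4.2) follows from Lemma A.4, since $d_{\mathcal K_k}=(k+d-1)/k$. ∎

**Proof of Corollary 4.1.** Since $|g|$ and $|\widehat g|$ are at most $L$ on $W$, part (i) follows from (4.1) and Markov's inequality. By (i) and boundedness, replacing $\widehat\gamma_i$ by $\gamma_i$ changes the sample mean by $o_p(n^{-1/2})$ and the sample variance by $o_p(1)$. The ordinary central limit theorem then gives (ii).

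For (iii), inequality (4.1) shows that
$$E\int\sum_j2^{j\beta}\,|\widehat g_{2^j}-g|\,dP<\infty.$$
By Tonelli's theorem, the series converges almost surely at $P$-almost every $s$, so its terms tend to zero. ∎

**Proof of Theorem 4.2.** The lower bound is Lemma A.4. For the upper bound, put
$$h_j=g_j-g,\qquad I_j=I(g_j<0),\qquad\epsilon_j=(\pi_j+x)/n.$$
Apply (A.7) to $(h_j)_+$, $(h_j)_-$ and $I_j$, with $x+\pi_j$ in place of $x$. The inequalities hold for all $j$ with probability at least $1-6e^{-x}$.

On this event, using (A.8) and $\Lambda\ge10L/b$,
$$\begin{aligned}P_nh_j+\Lambda P_nI_j&\ge\tfrac12P(h_j)_+-2P(h_j)_-+\tfrac\Lambda2PI_j-(6L+\Lambda)\epsilon_j\\&\ge\tfrac12P|h_j|-2\Lambda\epsilon_j.\end{aligned}$$
Assumption 3.4 gives $PI_j\le B\,P(h_j)_-$, so also
$$P_nh_j+\Lambda P_nI_j\le C\Lambda\big(P|h_j|+\epsilon_j\big).$$

Outliers change criterion (3.3) by at most $(2L+\Lambda)m/n$, and the term $P_ng$ is common to all $j$. The penalty cancels the term $-2\Lambda\pi_j/n$ in the lower bound. Comparing the minimizer with any fixed $g_j$ and integrating over $x$ yields
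$$E\ell(\widetilde g)\le C\Lambda\,\inf_j\Big\{P|h_j|+\frac{\pi_j+1+m}{n}\Big\}.$$

Finally, $P|h_j|\le B\|h_j\|_{L_1(V)}$. Lemma A.2(i) with $2^M\asymp n^{1/d_{\mathcal K}}$ now gives (4.3). For $\mathcal K=\mathcal K_k$, choose one member of the class from each nonempty bracket of Lemma A.2(ii), with $2^J\asymp n^{1/(k+d-1)}$. These members form a net that gives the bound without the logarithm. ∎

**Proof of Theorem 4.3.** We use Maurey's sampling argument. In this proof, constants do not depend on $d$.

Let $g'\in\mathcal H$ be normalized, and let $\overline\nu$ be its measure in (3.1), rescaled to have mass 1. For $s\in W$ and $z\in\mathcal Z$, we have $0\le\log\omega(s,z)\le L$. Hence
$$e^{c(g'(s)-g'(0))}=1+\int_0^Lce^{ct}\,\overline\nu\{z\le s-t\mathbf 1\}\,dt.$$

Lower orthants have Vapnik–Chervonenkis dimension $d$. The expected maximal error over orthants of an $M$-point empirical measure is therefore at most $C\sqrt{d/M}$, with $C$ universal (Vershynin, 2018, Section 8.3). Take $0<\varepsilon\le1$ and $M=\lceil d/\varepsilon^2\rceil$. Replacing $\overline\nu$ by a suitable $M$-point empirical measure then changes $g'$ by at most $C\varepsilon$ on $W$.

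Coordinates of these $M$ points that are below $-L$ can be raised to $-L$ without changing $\omega$ on $W$. Round all coordinates, and also $g'(0)$, to multiples of $\varepsilon$. This adds an error of at most $2\varepsilon$ and leaves at most $(2+L/\varepsilon)^{Md+1}$ functions, all in $\mathcal G$.

Lemma A.3 therefore applies with
$$\delta=C\varepsilon,\qquad\log N\le Cd^2\varepsilon^{-2}\log(2+L/\varepsilon).$$
Take $\varepsilon=(d^2\log n/n)^{1/3}$ if this is at most 1. Otherwise the bound is immediate, because all errors are at most $2L$. ∎
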